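# Effective Sample Size and Optimal Confidence Bands for Partially Linear Panel Data Models with Fixed Effects and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bands for the nonparametric component of a fixed effects panel model are usually derived under strict exogeneity. We determine how much information is lost when the regressors may respond to past errors. Let $n$ individuals be observed for a fixed number $T\ge2$ of periods. We assume Hölder smoothness $s>1$, a scalar nonparametric regressor whose two-period densities are bounded above and below, moment bounds, and a rank condition for the linear part. With homoskedastic, serially uncorrelated errors and a time-invariant marginal design, the panel is worth $n(T-H_T)$ independent regression observations in the minimax sense, where $H_T=1+1/2+\cdots+1/T$. Under strict exogeneity it is worth $n(T-1)$. More precisely, the panel model and the white noise model of that size can simulate each other, up to contiguity and an arbitrarily small relative change in sample size. We deduce the exact minimax width of a simultaneous confidence band on an interior interval, and we attain it with a wild bootstrap. In the model without a linear part, we also treat every bounded function class on a known probability space. Under the same density bounds, fixed effects and feedback cost only constant factors in sample size and in $L_2$ error, down to the parametric rate.

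*MR Subject Classification:* 62G08; 62G15; 62G20; 62B15

## 1 Introduction

Nonparametric and semiparametric panel data models combine a flexible regression function with unobserved individual heterogeneity. For short panels with fixed effects, Baltagi and Li (2002) studied series estimators, and Su and Ullah (2006) and Henderson, Carroll and Li (2008) studied kernel estimators. Li, Peng and Tong (2013) constructed a simultaneous confidence band in the nonparametric model. Yang, Yang and Li (2017) treated the partially linear model, giving a Gumbel limit for the maximal deviation and a bootstrap band that they assessed by simulation. Korolev (2026) gives bands based on penalized splines.

We study the model

$$Y_{it}=X_{it}^\tau\beta+g(Z_{it})+\alpha_i+V_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T. \tag{1.1}$$

Here $X_{it}\in\mathbb R^p$, $Z_{it}\in[0,1]$, $T\ge2$ is fixed and $n\to\infty$. The effect $\alpha_i$ may depend on the regressors, and $E\alpha_i=0$ fixes the level of $g$. We distinguish two cases:

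$$\text{(S)}\quad E(V_{it}\mid X_{ir},Z_{ir},\ r\le T)=0,\qquad\qquad \text{(F)}\quad E(V_{it}\mid X_{ir},Z_{ir},\ r\le t)=0.$$

Case (S) is strict exogeneity, a form of which is assumed by Yang, Yang and Li (2017). In their wage example it forbids this year's wage shock from affecting next year's job grade. Case (F) permits such feedback, and within estimators are then inconsistent in general. Bonhomme (2025) reviews the subject.

Under feedback, Chamberlain (1992) and Ai and Chen (2012) obtained efficiency bounds for parameters estimable at the root-$n$ rate. Su and Lu (2013) observed that $g$ solves an integral equation of the second kind, and derived the pointwise limit law of a kernel estimator. Chen and Christensen (2018) obtained optimal sup-norm rates and uniform bands in the related instrumental variables model. To our knowledge, the exact amount of information that a short panel with feedback contains about the function $g$ has not been determined.

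We determine it under conditions (C1)–(C6) below. These require smoothness $s>1$, two-period densities bounded above and below, moment and rank conditions, and a variance bound that holds with equality for homoskedastic, serially uncorrelated errors. The design density and the feedback mechanism need not be smooth. Theorem 2 compares the panel, in both directions, with white noise whose information per individual is

$$\frac1{\sigma^2}\sum_{t=1}^T\frac{T-t}{T-t+1}f_t(z)\quad\text{under (F)},\qquad\qquad \frac1{\sigma^2}\sum_{t=1}^T\frac{T-1}{T}f_t(z)\quad\text{under (S)}.$$

Here $\sigma^2$ is the error variance and $f_t$ is the marginal density of $Z_{it}$. When the $f_t$ coincide, **an individual effect costs one period of data under strict exogeneity and $H_T$ periods under feedback**. The loss cannot be avoided even if the errors are known to be i.i.d. normal.

The comparison transfers statements that hold with probability tending to one, for every subclass and every loss function. It yields the exact minimax width of a confidence band on an interior interval (Theorem 3), which a bootstrap band attains (Theorem 4). Theorem 5 drops smoothness altogether. It holds up to constant factors, for $L_2$ loss, bounded classes and $p=0$.

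Several ingredients are borrowed. Forward deviations are due to Arellano and Bover (1995). Adding their precisions already suggests the number $T-H_T$ for a linear model with a serially independent regressor. Comparison with white noise goes back to Brown and Low (1996). We use sufficiency on an approximating space as in Reiß (2008), and localization by a pilot estimator as in Nussbaum (1996). Two steps are specific to the panel. First, dependence between periods perturbs the covariance of our estimator by a matrix of bounded Frobenius norm, which preserves contiguity as in the Feldman–Hájek theorem. Second, we construct a feedback rule that hides all information beyond the forward deviations.

Section 2 gives the estimator, the comparison theorem and the optimal band. Section 3 treats the bootstrap, and Section 4 treats general function classes. All proofs are in the Appendix.

## 2 Estimation procedure and asymptotic properties

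### 2.1 Estimation procedure

Let $Y_i,X_i,Z_i,V_i$ collect the $T$ observations of individual $i$. Let $e=(1,\dots,1)^\tau$ and $U_i=\alpha_ie+V_i$. Functions are applied to $Z_i$ coordinatewise. Define a $T\times T$ matrix $A$ by

$$(Au)_t=u_t-\frac1T\sum_{r=1}^Tu_r\quad\text{in case (S)},\qquad (Au)_t=u_t-\frac1{T-t+1}\sum_{r=t}^Tu_r\quad\text{in case (F)}.$$

In both cases

$$Ae=0,\qquad A_{tr}\le0\quad(r\ne t),\qquad (AA^\tau)_{tt}=A_{tt}=:a_t. \tag{2.1}$$

The sum $\sum_ta_t$ equals $T-1$ in case (S) and $T-H_T$ in case (F).

Fix $s>1$ and put

$$s_0=\min(s,2),\qquad M=\lceil n^{1/(1+s_0)}\rceil,\qquad \kappa=\lceil\log n\rceil,\qquad J=\kappa M.$$

Let $\phi(z)\in\mathbb R^{2M}$ be an $L_2[0,1]$-orthonormal basis of the functions that are linear on each of $M$ equal intervals. Let $\psi(z)\in\mathbb R^J$ consist of the indicators of $J$ equal intervals, multiplied by $\sqrt J$. Put $\theta=\int g\phi$, $g_M=\phi^\tau\theta$ and $\vartheta=(\theta^\tau,\beta^\tau)^\tau$.

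We use $\phi$ as regressors and the finer step functions $\psi$ as instruments. Let $R_i$ have rows $(\phi(Z_{it})^\tau,X_{it}^\tau)$, and define the $(J+p+1)\times T$ matrix $Q_i$ by

$$Q_iu=\Big(\sum_t\psi(Z_{it})^\tau(Au)_t,\ \ \sum_tX_{it}^\tau(Au)_t,\ \ u_1\Big)^\tau .$$

Let

$$\hat G=\frac1n\sum_iQ_iR_i,\qquad \hat D=\frac1n\sum_{i,t}a_t\psi(Z_{it})\psi(Z_{it})^\tau,$$

$$\hat W=\operatorname{diag}(\hat D^{-1},I_{p+1}),\qquad \hat S=(\hat G^\tau\hat W\hat G)^{-1}\hat G^\tau\hat W,$$

with $\hat S=0$ if an inverse does not exist. The generalized method of moments estimator and its smoothed version are

$$\hat\vartheta=\hat S\,\frac1n\sum_iQ_iY_i,\qquad \tilde\vartheta=\hat\vartheta+\frac{\zeta}{\kappa\sqrt n}. \tag{2.2}$$

Here $\zeta\sim N(0,I)$ is independent of the data. This small perturbation makes approximation in total variation possible. We write $\hat\theta$ and $\tilde\theta$ for the first $2M$ coordinates.

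With residuals $\hat U_i=Y_i-R_i\hat\vartheta$, put

$$\hat\Gamma=\frac1n\sum_iQ_i\hat U_i\hat U_i^\tau Q_i^\tau,\qquad \hat\Sigma=\hat S\hat\Gamma\hat S^\tau+\kappa^{-2}I.$$

Let $G=E\hat G$, $D=E\hat D$ and $\Gamma=E(Q_iU_iU_i^\tau Q_i^\tau)$. Define $W,S,\Sigma$ from these by the same formulas. The $\theta$-block of $\Sigma$ is denoted by $\Sigma_\theta$.

### 2.2 Asymptotic properties

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $d_{TV}$ for total variation distance. With $k=\lceil s\rceil-1$, let $[g]_s=\sup_{x\ne y}|g^{(k)}(x)-g^{(k)}(y)|/|x-y|^{s-k}$. The constants $B$ and $L$ are fixed, and the law of the data may depend on $n$.

**(C1)** The individuals are i.i.d., $E\alpha_i=0$, and $E(\Xi_i^4\mid Z_i)\le B$, where $\Xi_i=(1+|X_i|)(1+|X_i|+|U_i|)$.

**(C2)** Case (S) or case (F) holds, and $A$ is the corresponding matrix. Each result is stated for one fixed case.

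**(C3)** For $t\ne r$, the pair $(Z_{it},Z_{ir})$ has a density on $[0,1]^2$ with values in $[1/B,B]$.

**(C4)** $g\in\mathcal H=\{g:\|g\|_\infty\le L,\ [g]_s\le L\}$, where $s>1$.

**(C5)** $|G(x^\tau,b^\tau)^\tau|\ge|b|/B$ for all $x\in\mathbb R^{2M}$ and $b\in\mathbb R^p$.

For the optimality results we also fix $\sigma>0$ and densities $f_1,\dots,f_T$ that are bounded away from zero and infinity. We take $B$ large enough in terms of $T,p,\sigma$ and the $f_t$.

**(C6)** For every $t$, $E\{(AU_i)_t^2\mid Z_{it}\}\le\sigma^2a_t$, and the density of $Z_{it}$ is at least $(1-1/\log n)f_t$.

We say that a law has *normal errors* if each $V_{it}$ is $N(0,\sigma^2)$ and is independent of the collection formed by $\alpha_i$, the earlier errors and the regressors conditioned on in (C2). The variance bound in (C6) then holds with equality.

**Remark 1.** Condition (C5) is the usual relevance condition for the instruments of the linear part, and it is empty when $p=0$. No rank or completeness condition is imposed for $g$, because Lemma 2 derives one from (C3). Condition (C3) is a real restriction. It excludes regressors that stay constant with positive probability, and regressors such as age that move deterministically.

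All limits below are uniform over the laws satisfying the stated conditions.

**Theorem 1.** *Under (C1)–(C5), $\sqrt n\|g-g_M\|_\infty\to0$, $\|\Sigma\|=O(1)$, and*

$$d_{TV}\big\{\mathcal L\big(\sqrt n(\tilde\vartheta-\vartheta)\big),\ N(0,\Sigma)\big\}\to0.$$

Define the information function

$$\mathcal I(z)=\sigma^{-2}\sum_{t=1}^Ta_tf_t(z).$$

For $\lambda>0$, let $\mathbb W_{g,\lambda}$ be the law of the white noise observation

$$d\mathbb Y(z)=g(z)\,dz+\{\lambda n\,\mathcal I(z)\}^{-1/2}\,d\mathbb B(z),\qquad 0\le z\le1, \tag{2.3}$$

where $\mathbb B$ is Brownian motion. If $f_t=f$ for all $t$ and $\lambda=1$, this is the white noise version of ordinary regression with design density $f$, error variance $\sigma^2$ and $n\sum_ta_t$ observations.

Two sequences of laws are *mutually contiguous* if the same sequences of events have probability tending to zero under both. The following is our main result.

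**Theorem 2.** *Fix $\varepsilon\in(0,1)$. There are randomized maps, depending only on $n$, $\varepsilon$ and the fixed quantities in (C1)–(C6), with the following properties.*

*(i) The first map sends a panel to a path. For every sequence of laws satisfying (C1)–(C6), with nonparametric components $g_n$, the law of the path is mutually contiguous with $\mathbb W_{g_n,1-\varepsilon}$.*

*(ii) The second map sends a path to a panel. For every sequence $g_n\in\mathcal H$, the law of its output under $\mathbb W_{g_n,1+\varepsilon}$ is mutually contiguous with a mixture of panel laws. Each law in the mixture satisfies (C1)–(C6), has normal errors and has nonparametric component $g_n$.*

To use the theorem, take any classes $\mathcal G_n\subset\mathcal H$, any decision spaces, and any measurable sets $E_n(g)$ of decisions that count as successful for $g$. For example, $E_n(g)$ may be a ball around $g$ for an arbitrary loss. Define the best worst-case success probability

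$$\pi_n=\sup_{\hat d}\ \inf_P\ P\{\hat d\in E_n(g)\}.$$

The supremum is over randomized procedures, and the infimum is over laws satisfying (C1)–(C6) with $g\in\mathcal G_n$. Let $\pi_n^0$ be the same quantity for laws with normal errors. Let $\varpi_n(\lambda)$ be the same quantity in model (2.3).

**Corollary 1.** *For every $\varepsilon\in(0,1)$,*

$$\varpi_n(1-\varepsilon)\to1\ \Longrightarrow\ \pi_n\to1\ \Longrightarrow\ \pi_n^0\to1\ \Longrightarrow\ \varpi_n(1+\varepsilon)\to1,$$

$$\varpi_n(1+\varepsilon)\to0\ \Longrightarrow\ \pi_n^0\to0\ \Longrightarrow\ \pi_n\to0\ \Longrightarrow\ \varpi_n(1-\varepsilon)\to0.$$

**Remark 2.** The harmonic number arises as follows. A change of $g$ near $Z_{it}$ can be partly offset by shifting the conditional mean of $U_i$. Under (S) the shift must be common to all $T$ periods, and it absorbs a fraction $1/T$ of the information. Under (F) the earlier errors may be correlated with $Z_{it}$, so the shift need only be applied to periods $t,\dots,T$. It then absorbs a fraction $1/(T-t+1)$.

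**Remark 3.** Contiguity is weaker than asymptotic equivalence in Le Cam's sense. Corollary 1 transfers sharp thresholds at which the success probability passes from zero to one. It does not give the asymptotic variance of root-$n$ estimable functionals, which depends on the joint law of the regressors.

### 2.3 Simultaneous confidence band for the nonparametric function

We use the solution of a classical optimal recovery problem (Korostelev, 1993; Donoho, 1994; Leonov, 1997; see also Lepski and Tsybakov, 2000). Among functions on $\mathbb R$ with $[\omega]_s\le1$ and $\omega(0)=1$, there is one of least $L_2$ norm. This function $\omega$ has compact support and positive integral. With $K=\omega/\int\omega$ and $\gamma=\|\omega\|_2^2/\int\omega$, it satisfies

$$\Big|\int Ku-u(0)\Big|\le1-\gamma\qquad\text{whenever }[u]_s\le1. \tag{2.4}$$

Fix $0<z_0<z_1<1$, and put $K_h=K(\cdot/h)/h$ and

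$$\hat g_h(z)=\int K_h(y-z)\,\phi(y)^\tau\tilde\theta\,dy.$$

For continuous $f_t$, let $\mathcal I_*=\min_{[z_0,z_1]}\mathcal I$ and

$$h_n=\left\{\frac{2\log n}{(2s+1)L^2\|\omega\|_2^2\;n\mathcal I_*}\right\}^{1/(2s+1)},\qquad w_n=Lh_n^s. \tag{2.5}$$

**Theorem 3.** *Assume (C1)–(C6) with continuous $f_t$, and fix $\varepsilon\in(0,1)$.*

*(i) The band $\hat g_{h_n}\pm(1+\varepsilon)w_n$ covers $g$ on $[z_0,z_1]$ with probability tending to one.*

*(ii) For every sequence of bands,*

$$\inf_P P\big\{\text{the band covers }g\text{ on }[z_0,z_1]\text{ and has half-width at most }(1-\varepsilon)w_n\text{ there}\big\}\to0.$$

*This remains true if the infimum is restricted to laws with normal errors.*

For a common marginal density, feedback therefore multiplies the optimal width by $\{(T-1)/(T-H_T)\}^{s/(2s+1)}$. Some values for $s=2$ follow.

| $T$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
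| Effective periods under (S) | 1 | 2 | 4 | 9 |
| Effective periods under (F) | 0.50 | 1.17 | 2.72 | 7.07 |
| Ratio of optimal widths | 1.32 | 1.24 | 1.17 | 1.10 |

## 3 The Bootstrap method

The coverage in Theorem 3 relies on (C6) and on knowledge of $\mathcal I_*$. The coverage of the following band needs neither. It differs from the scheme of Yang, Yang and Li (2017) by drawing one multiplier per individual and by allowing explicitly for the smoothing bias. Define the seminorm

$$\mathcal T(x)=\sup_{z\in[z_0,z_1]}\Big|\int K_h(y-z)\,\phi(y)^\tau x\,dy\Big|.$$

1. Compute $\hat\vartheta$ and the residual vectors $\hat U_i$.
2. Draw i.i.d. $N(0,1)$ variables $\epsilon_i$ and set $Y_i^*=R_i\hat\vartheta+\epsilon_i\hat U_i$.
3. Keeping the regressors fixed, compute $\tilde\vartheta^*$ from the $Y_i^*$ by (2.2), with a new $\zeta$.
4. Let $\hat c_\alpha$ be the conditional $(1-\alpha)$-quantile of $\mathcal T(\tilde\theta^*-\hat\theta)$ given the data.

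For $\alpha\in(0,1)$, the band is

$$\hat g_h(z)\pm\big\{\hat c_\alpha+(1-\gamma)Lh^s+n^{-1/2}\big\},\qquad z\in[z_0,z_1]. \tag{3.1}$$

**Theorem 4.** *Under (C1)–(C5), the total variation distance between the conditional law of $\tilde\vartheta^*-\hat\vartheta$ and the law of $\tilde\vartheta-\vartheta$ tends to zero in probability. For every deterministic $h\to0$, the band (3.1) has coverage at least $1-\alpha-o(1)$. If the conditions of Theorem 3 also hold and $h=h_n$, its half-width is at most $\{1+o_p(1)\}w_n$.*

## 4 Function classes without smoothness

Now let $p=0$, and let $Z_{it}$ take values in a known probability space $(\mathcal Z,\mu)$. Let $\mathcal G$ be any set of measurable functions bounded by one in absolute value.

**Theorem 5.** *Assume that the individuals are i.i.d., $g\in\mathcal G$, $E\alpha_i=0$, (F) holds and $E(U_{i1}^2+U_{i2}^2\mid Z_{i1})\le B$. Assume that $(Z_{i1},Z_{i2})$ has a density in $[1/B,B]$ with respect to $\mu\otimes\mu$.*

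*Suppose that in ordinary regression with $n_0$ observations, design $\mu$ and $N(0,1)$ errors, some estimator has $L_2(\mu)$ error at most $\rho$ with probability at least $1/2$ for every member of $\mathcal G$, where $\rho\ge n_0^{-1/2}$.*

*Then there is a constant $C$, depending only on $B$, such that for $n\ge Cn_0$ some panel estimator satisfies*

$$P\{\|\hat g-g\|_{L_2(\mu)}>C\rho\}\le Ce^{-n\rho^2}.$$

*The estimator uses only the data and $\mathcal G,\mu,B,\rho$.*

The converse is immediate, since a panel with $\alpha_i=0$ and independent periods is a regression sample of size $nT$.

Our instruments are built from level sets of differences of candidate functions. This idea comes from Xie and Jiang (2021). For a related problem in reinforcement learning with a finite class, they obtained a sample size of order $\rho^{-4}\log|\mathcal G|$. For finite classes Theorem 5 gives order $\rho^{-2}\log|\mathcal G|$. The final selection step is the tournament of Le Cam and Birgé (see Birgé, 2006), and we make no claim about its computational cost.

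## 5 Appendix: proofs of the main results

Constants $C,c>0$ depend only on fixed quantities, and $n$ is large except in the proof of Theorem 5. We use three tools.

First, let $w_1,\dots,w_n$ be i.i.d. in $\mathbb R^d$ with mean zero and identity covariance. By Theorem 1 of Bonis (2020), the quadratic Wasserstein distance satisfies

$$W_2\Big\{\mathcal L\Big(n^{-1/2}\sum_iw_i\Big),N(0,I)\Big\}\le Cn^{-1/2}d^{1/4}\,\big\|E|w_1|^2w_1w_1^\tau\big\|_F^{1/2}. \tag{5.1}$$

Second, let $O_1,\dots,O_n$ be i.i.d. matrices. Suppose that their dimensions, $\|O_i\|$, $\|EO_iO_i^\tau\|$ and $\|EO_i^\tau O_i\|$ are all at most $CJ$. The matrix Bernstein inequality (Tropp, 2012) gives

$$\Big\|n^{-1}\sum_iO_i-EO_1\Big\|=O_p\big(\sqrt{J\log n/n}\big). \tag{5.2}$$

Third, if $P_j=N(x_j,\Sigma_j)$ with $\Sigma_j\succeq vI$, direct calculation gives

$$KL(P_1,P_2)+KL(P_2,P_1)\le v^{-1}|x_1-x_2|^2+v^{-2}\|\Sigma_1-\Sigma_2\|_F^2. \tag{5.3}$$

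A vanishing right side gives convergence in total variation, and a bounded one gives mutual contiguity.

Piecewise linear approximation gives $\|g-g_M\|_\infty\le CM^{-s_0}$ on $\mathcal H$. Since $s_0>1$,

$$J/\sqrt n+\sqrt n\|g-g_M\|_\infty=O(n^{-c}). \tag{5.4}$$

**Lemma 1.** *Let $\Pi$ be a Markov kernel whose density with respect to a probability measure lies in $[b,1/b]$. For $k=1,2$, every $\delta\in L_k$ is within $(1+2b^{-2})\|\delta-\Pi\delta\|_k$ of a constant in $L_k$.*

*Proof.* Put $u=\Pi\delta$ and $v=\delta-u$. Then $u$ is bounded, $u=\Pi u+\Pi v$, and $\|\Pi v\|_\infty\le\|v\|_1/b$. The lower density bound gives Doeblin's contraction $\operatorname{osc}(\Pi u)\le(1-b)\operatorname{osc}(u)$. Hence $\operatorname{osc}(u)\le2b^{-2}\|v\|_1$. Since $\delta=u+v$, the claim follows. $\square$

**Lemma 2.** *Under (C1)–(C5), the singular values of $D$ and $G$ lie in $[c,C]$.*

*Proof.* Let $p_t$ be the density of $Z_{it}$ and $q=\sum_ta_tp_t$. By (C3), $c\le q\le C$. The matrix $D$ is diagonal, and its entries are the averages of $q$ over the $J$ intervals. Also $\|EQ_iQ_i^\tau\|+\|ER_i^\tau R_i\|\le C$. By Cauchy–Schwarz, $\|G\|\le C$, and the map $\mathcal M\delta=E\{Q_i\delta(Z_i)\}$ satisfies $|\mathcal M\delta|\le C\|\delta\|_2$.

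For a step function $\delta=\psi^\tau x$, the first block of $\mathcal M\delta$ is $D(I-\Pi)x$, where

$$\Pi=-D^{-1}\sum_{t\ne r}A_{tr}\,E\{\psi(Z_{it})\psi(Z_{ir})^\tau\}.$$

By (2.1) the rows of $\Pi$ sum to one, and by (C3) its entries lie in $[c/J,C/J]$. Lemma 1 shows that $\delta$ is within $C|\mathcal M\delta|$ of a constant in $L_2$. The last coordinate of $\mathcal M\delta$ is $E\delta(Z_{i1})$, which bounds that constant. Thus $\|\delta\|_2\le C|\mathcal M\delta|$.

A function $\phi^\tau x$ is within $|x|/\kappa$ of such a step function in $L_2$. Since $\kappa\to\infty$, we get $|G(x^\tau,0)^\tau|\ge c|x|$. Hence $c|x|\le|G(x^\tau,b^\tau)^\tau|+C|b|$, and (C5) completes the proof. $\square$

**Lemma 3.** *Assume (C1)–(C5) and put $m_i=Q_iU_i$. Then $Em_i=0$, $\|\Gamma\|\le C$ and $\|E|m_i|^2m_im_i^\tau\|\le CJ$. Moreover,*

$$\Big|\sqrt n(\hat\vartheta-\vartheta)-Sn^{-1/2}\sum_im_i\Big|+\|\hat\Sigma-\Sigma\|_F=O_p(n^{-c}).$$

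*Proof.* We have $AU_i=AV_i$, and in case (F) the $t$-th coordinate involves only $V_{it},\dots,V_{iT}$. Together with $EU_{i1}=0$, this gives $Em_i=0$. For a unit vector $u$ with first block $u'$,

$$|m_i|\le C\sqrt J\,\Xi_i,\qquad |u^\tau m_i|\le C\,\Xi_i\Big\{1+\sum_t|\psi(Z_{it})^\tau u'|\Big\}.$$

Conditioning on $Z_i$ gives the two moment bounds.

Since $|\phi|^2+|\psi|^2\le CJ$, (5.2) applies to all outer products of the vectors $\phi(Z_{it})$ and $\psi(Z_{ir})$. In the remaining blocks of $Q_iR_i$, $Q_iQ_i^\tau$ and $R_i^\tau R_i$, the expected squared Frobenius norm is at most $CJ$, so Chebyshev's inequality gives the same rate. With Lemma 2, we obtain

$$\|\hat S-S\|=O_p\big(\sqrt{J\log n/n}\big),\qquad \Big\|\frac1n\sum_iQ_iQ_i^\tau\Big\|+\Big\|\frac1n\sum_iR_i^\tau R_i\Big\|=O_p(1).$$

With probability tending to one,

$$\hat\vartheta-\vartheta=\hat S\,\frac1n\sum_i\big\{m_i+Q_i(g-g_M)(Z_i)\big\}.$$

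The two averages have norms $O_p(\sqrt{J/n})$ and $O_p(\|g-g_M\|_\infty)$. By (5.4) the expansion follows, and $|\hat\vartheta-\vartheta|^2=O_p(J/n)$.

Since $E|m_i|^4\le CJ^2$, we have $\|n^{-1}\sum_im_im_i^\tau-\Gamma\|_F=O_p(J/\sqrt n)$. The bounds $\|Q_i\|^2\le C(J+|X_i|^2)$ and $\|R_i\|^2\le C(J+|X_i|^2)$, together with the bound on $n^{-1}\sum_iR_i^\tau R_i$, give

$$\frac1n\sum_i|Q_i(\hat U_i-U_i)|^2=O_p(J)\big\{|\hat\vartheta-\vartheta|^2+\|g-g_M\|_\infty^2\big\}=O_p(J^2/n).$$

So the matrix with columns $m_i/\sqrt n$ has operator norm $O_p(1)$, and using residuals changes it by $O_p(J/\sqrt n)$ in Frobenius norm. Thus $\|\hat\Gamma-\Gamma\|_F=O_p(J/\sqrt n)$. Finally,

$$\|\hat\Sigma-\Sigma\|_F=O_p\big(\|\hat\Gamma-\Gamma\|_F+\sqrt J\|\hat S-S\|\big)=O_p(n^{-c}).\qquad\square$$

Put $F=\int\phi\phi^\tau\mathcal I$, whose eigenvalues lie in $[c,C]$. For a symmetric matrix $O$, let $O_+$ be its positive part. The map $O\mapsto O_+$ is the Frobenius projection onto the positive semidefinite cone, so it is 1-Lipschitz. Also, $\|O_+\|_F$ is the distance from $O$ to the negative semidefinite cone.

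**Lemma 4.** *Assume (C1)–(C6), fix $\varepsilon\in(0,1)$ and put $\Lambda=\{(1-\varepsilon)F\}^{-1}$. Then $\|(\Sigma_\theta-\Lambda)_+\|_F\le C$.*

*Proof.* Write $O\approx O'$ if $\|O-O'\|_F\le C$. This relation is preserved by products and inverses, provided that all factors and inverses have bounded operator norm. Let

$$G_0=\int\psi\phi^\tau q,\qquad \Gamma_0=\sum_tE\{\psi(Z_{it})\psi(Z_{it})^\tau(AU_i)_t^2\}.$$

The upper left block of $G$ is $G_0+\sum_{t\ne r}A_{tr}E\{\psi(Z_{it})\phi(Z_{ir})^\tau\}$. By Bessel's inequality applied to the pair density, each expectation in this sum has Frobenius norm at most $B$. The upper left block of $\Gamma$ differs from $\Gamma_0$ by terms with $t\ne r$, whose $J^2$ entries are $O(1/J)$ by (C1) and (C3). All other blocks have bounded rank and bounded operator norm. Hence

$$G\approx\begin{pmatrix}G_0&0\\0&I_p\\0&0\end{pmatrix},\qquad \Gamma\approx\begin{pmatrix}\Gamma_0&0\\0&0\end{pmatrix}.$$

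Let $F_0=G_0^\tau D^{-1}G_0$. Then $x^\tau F_0x$ is the squared norm of the $L_2(q)$-projection of $\phi^\tau x$ onto the step functions. By (C6),

$$x^\tau F_0x\ge\int(\phi^\tau x)^2q-C\kappa^{-2}|x|^2\ge\{1-o(1)\}\,\sigma^2x^\tau Fx.$$

In particular $F_0^{-1}$ is bounded, and therefore

$$\Sigma_\theta\approx\Sigma_0:=F_0^{-1}G_0^\tau D^{-1}\Gamma_0D^{-1}G_0F_0^{-1}+\kappa^{-2}I.$$

Condition (C6) also gives $\Gamma_0\preceq\sigma^2D$. Thus $\Sigma_0\preceq\sigma^2F_0^{-1}+\kappa^{-2}I\preceq\Lambda$ for large $n$. So $\Sigma_\theta-\Lambda$ is within bounded Frobenius distance of a negative semidefinite matrix. $\square$

The next lemma constructs the least favourable laws. We omit the index $i$. For a function $\delta$, let

$$\bar\delta=\Big(\int\delta f_t\Big)_{t\le T},\qquad \delta^\circ(Z)=\delta(Z)-\bar\delta.$$

Let $\Omega=\sigma^2(I+ee^\tau)$. Take mutually independent $Z_t\sim f_t$, $X_t\sim N(0,I_p)$ and $U^0\sim N(0,\Omega)$. Let $\bar P_\delta$ be the law of $(X,Z,U)$ when

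$$U=U^0+(A^\tau-I)\,\delta^\circ(Z). \tag{5.5}$$

**Lemma 5.** *Suppose that $\|\delta\|_\infty\le1$ and $\|\delta\|_2^2\le J/n$. There is a law with normal errors that satisfies (C1)–(C3), (C5) and (C6), under which the distribution $P_\delta$ of $(X,Z,U)$ obeys $\chi^2(P_\delta,\bar P_\delta)\le C\|\delta\|_2^4$.*

*Proof.* Take $X$ standard normal and independent of everything else. The middle block of $G(x^\tau,b^\tau)^\tau$ is then $(\sum_ta_t)b$, so (C5) holds.

In case (S), let $\alpha=\alpha^0-e^\tau\delta^\circ(Z)/T$, where $\alpha^0,V_1,\dots,V_T$ are i.i.d. $N(0,\sigma^2)$ and independent of $Z$. Then $P_\delta=\bar P_\delta$, and the conditions hold.

In case (F), put

$$d_t(z)=\frac{\delta(z)-\bar\delta_t}{T-t+1},\qquad c_t=\sum_{r\le t}d_r(Z_r),\qquad b_t=\frac1t\sum_{r<t}(U_r+c_r)-c_{t-1}.$$

Then (5.5) reads $U_t=U_t^0-c_t$. Let $\varphi_t$ be the density of $N(0,\sigma^2/t)$. Draw $\alpha\sim N(0,\sigma^2)$. For $t=1,\dots,T$, given $\alpha$ and the past, draw $Z_t$ from the density

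$$\frac1{\nu_t}\,f_t(z)\,\frac{\varphi_t\{\alpha-b_t+d_t(z)\}}{\varphi_t(\alpha-b_t)}, \tag{5.6}$$

where $\nu_t$ is the normalizing constant. Then draw a fresh $V_t\sim N(0,\sigma^2)$ and set $U_t=\alpha+V_t$. This law has normal errors and satisfies (F) and the variance bound in (C6). The feedback enters through $b_t$.

Let $\bar P$ be the measure obtained by deleting the factors $1/\nu_t$ from the joint density of $(\alpha,Z,U)$. The normal updating formula gives

$$\varphi_t\{\alpha-b_t+d_t(Z_t)\}\,\varphi_1(U_t-\alpha)=k_t\,\varphi_{t+1}(\alpha-b_{t+1}).$$

Here $k_t$ is the density of $N\{t^{-1}\sum_{r<t}(U_r+c_r),\ \sigma^2(1+1/t)\}$ evaluated at $U_t+c_t$. Since $b_1=0$, the density of $\bar P$ telescopes to

$$\varphi_{T+1}(\alpha-b_{T+1})\prod_tf_t(Z_t)\,k_t.$$

The product $\prod_tk_t$ is the $N(0,\Omega)$ density at $(U_t+c_t)_{t\le T}$. So $\bar P$ is a probability measure under which (5.5) holds. Moreover, given $Z$, each $\alpha-b_t$ is normal under $\bar P$ with bounded mean and variance.

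Since $\int d_tf_t=0$, Jensen's inequality and a second-order expansion of the exponential in (5.6) give

$$\nu_t\ge e^{-C\|\delta\|_2^2},\qquad |\nu_t-1|\le C\|\delta\|_2^2\,e^{C|\alpha-b_t|}.$$

Hence the likelihood ratio $\prod_t\nu_t^{-1}$ is bounded, and

$$E_{\bar P}\Big\{\Big(\prod_t\nu_t^{-1}-1\Big)^2\ \Big|\ Z\Big\}\le C\|\delta\|_2^4.$$

This proves the $\chi^2$ bound. It also shows that $Z$ has density $\{1+O(J/n)\}\prod_tf_t$, and that the conditional moments of $U$ given $Z$ are bounded. None of these constants involves $B$. Thus (C1), (C3) and (C6) hold. $\square$

**Lemma 6.** *In the setting of Theorem 5, let $\|\delta\|_{L_2(\mu)}=1$. There are at most $C$ functions $\chi$, depending only on $\delta$ and $B$ and satisfying $\|\chi\|_{L_2(\mu)}\le1$, such that for every admissible design*

$$\max\Big[\,|E\delta(Z_1)|,\ \max_\chi\big|E\chi(Z_1)\{\delta(Z_1)-\delta(Z_2)\}\big|\,\Big]\ge c_0.$$

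*The constants $C$ and $c_0>0$ depend only on $B$.*

*Proof.* Let $\mathcal Z_0=\{|\delta|>2B^2\}$. Divide $[-2B^2,2B^2]$ into $k$ intervals of length at most $\eta$, with preimages $\mathcal Z_1,\dots,\mathcal Z_k$ under $\delta$. Take as instruments $\delta1_{\mathcal Z_0}$ and the $k+1$ indicators of these sets. Suppose that the displayed maximum is less than $c_0$.

The kernel $\Pi u(z)=E\{u(Z_2)\mid Z_1=z\}$ has density in $[B^{-2},B^2]$, so $|\Pi\delta|\le B^2$. On $\mathcal Z_0$ we have $\delta(\delta-\Pi\delta)\ge\delta^2/2$. With expectations taken at $Z_1$, it follows that $E\delta^21_{\mathcal Z_0}\le2c_0$.

Let $\mathcal E$ be conditional expectation given the partition, under the law of $Z_1$. Then

$$E|\delta-\mathcal E\delta|\le\eta+2c_0,\qquad E|\mathcal E(\delta-\Pi\delta)|\le(k+1)c_0.$$

The kernel $\mathcal E\Pi$ is again Markov with density in $[B^{-2},B^2]$. Lemma 1 and $|E\delta|\le c_0$ give $E|\delta|\le C(\eta+kc_0)$. Therefore

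$$B^{-1}\le E\delta^2\le2B^2C(\eta+kc_0)+2c_0.$$

This is false if first $\eta$ and then $c_0$ are chosen small enough. $\square$

**Proof of Theorem 1.** The first two claims follow from (5.4) and Lemmas 2 and 3.

Choose $\eta=c/\kappa$ so that $\eta^2SS^\tau\preceq\kappa^{-2}I/2$. We may write

$$\zeta/\kappa=\eta Sn^{-1/2}\sum_i\zeta_i+\zeta',$$

where the $\zeta_i$ are standard normal, $\zeta'\sim N(0,\kappa^{-2}I-\eta^2SS^\tau)$, and all are independent of each other and of the data. Put $m_i'=m_i+\eta\zeta_i$. By Lemma 3,

$$\sqrt n(\tilde\vartheta-\vartheta)=Sn^{-1/2}\sum_im_i'+O_p(n^{-c})+\zeta',$$

and $\zeta'$ is independent of the other terms.

The vectors $w_i=(\Gamma+\eta^2I)^{-1/2}m_i'$ have identity covariance and satisfy $\|E|w_i|^2w_iw_i^\tau\|_F\le C\kappa^4J^{3/2}$. By (5.1), $n^{-1/2}\sum_im_i'$ can be coupled with a $N(0,\Gamma+\eta^2I)$ vector at $L_2$ distance at most $C\kappa^2J/\sqrt n$. By (5.3), the laws of $x+\zeta'$ and $y+\zeta'$ are within $\min(1,C\kappa|x-y|)$ in total variation. We may therefore drop the remainder and substitute the normal vector at a total cost of $o(1)$. The resulting law is $N(0,\Sigma)$. $\square$

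**Proof of Theorem 2.** By (5.4), $d_{TV}(\mathbb W_{g,\lambda},\mathbb W_{g_M,\lambda})\le C\sqrt n\|g-g_M\|_2\to0$. In the family $\{\mathbb W_{\phi^\tau\theta,\lambda}\}$, the statistic

$$F^{-1}\int\phi\,\mathcal I\,d\mathbb Y\ \sim\ N\{\theta,(\lambda nF)^{-1}\} \tag{5.7}$$

is sufficient. A path can thus be generated from it without knowledge of $\theta$.

(i) Let $\Lambda$ be as in Lemma 4. Form $\check\theta$ by adding to $\tilde\theta$ a conditionally independent centered normal vector with covariance $(\Lambda-\hat\Sigma_\theta)_+/n$. Given the data,

$$\sqrt n(\check\theta-\hat\theta)\sim N\{0,\ \kappa^{-2}I+(\Lambda-\hat\Sigma_\theta)_+\}.$$

By (5.3) and Lemma 3, replacing $\hat\Sigma_\theta$ by $\Sigma_\theta$ changes the law of $\check\theta$ by $o(1)$ in total variation. By Theorem 1, $\sqrt n(\check\theta-\theta)$ is then within $o(1)$ in total variation of the centered normal law with covariance

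$$\Sigma_\theta+(\Lambda-\Sigma_\theta)_+=\Lambda+(\Sigma_\theta-\Lambda)_+. \tag{5.8}$$

This matrix dominates $\Lambda\succeq cI$. By Lemma 4 and (5.3), that law is mutually contiguous with $N(0,\Lambda)$. Now generate a path from $\check\theta$ as if it were the statistic (5.7) with $\lambda=1-\varepsilon$. Applying a common Markov kernel preserves contiguity, which proves (i).

(ii) We may assume that the path has law $\mathbb W_{g_M,1+\varepsilon}$. By adding and subtracting multiples of an independent normal vector, split (5.7) into independent vectors

$$\theta^{(0)}\sim N\{\theta,(\varepsilon nF/2)^{-1}\},\qquad \theta^{(1)}\sim N\big[\theta,\{(1+\varepsilon/2)nF\}^{-1}\big].$$

Put $g_0=\phi^\tau\theta^{(0)}$ and $\delta=g-g_0$. By (5.4),

$$\|\delta\|_2^2=O_p(M/n),\qquad \|\delta\|_\infty=O_p(M/\sqrt n),\qquad |\bar\delta|=O_p(n^{-1/2}).$$

So Lemma 5 applies with probability tending to one.

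Given $\theta^{(0)}$, draw $n$ individuals from $P_\delta$ and set $Y_i=g(Z_i)+U_i$, so that $\beta=0$. If Lemma 5 does not apply, use $P_0$. This defines the mixture in the theorem. Since $n(J/n)^2\to0$, we may replace $P_\delta$ by $\bar P_\delta$ at a cost of $o(1)$ in total variation. By (5.5), the outcomes become

$$Y_i=g_0(Z_i)+A^\tau\delta^\circ(Z_i)+\bar\delta+U_i^0.$$

Now delete the term $\bar\delta$. Given the pilot and the regressors, this is a normal shift of squared length $n\bar\delta^\tau\Omega^{-1}\bar\delta=O_p(1)$. The log-likelihood ratio is tight under both joint laws, so they are mutually contiguous. Next replace $\delta$ by $\phi^\tau(\theta-\theta^{(0)})$, which costs $o(1)$ by (5.4). The stacked vector of the $Y_i-g_0(Z_i)$ then has conditional law

$$N\{\Phi(\theta-\theta^{(0)}),\ \Omega_n\},\qquad \Omega_n=I_n\otimes\Omega, \tag{5.9}$$

where $\Phi x$ stacks the vectors $A^\tau(\phi^\tau x)^\circ(Z_i)$.

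It remains to simulate (5.9). The regressors have a known law and can be drawn directly. Since $Ae=0$, we have $\Omega^{-1}A^\tau=\sigma^{-2}A^\tau$. Independence of the $Z_{it}$ and (2.1) give

$$E(\Phi^\tau\Omega_n^{-1}\Phi)=\frac n{\sigma^2}\sum_ta_t\operatorname{Var}\{\phi(Z_{it})\}\preceq nF.$$

By (5.2), $\Phi^\tau\Omega_n^{-1}\Phi\preceq(1+\varepsilon/2)nF$ with probability tending to one. On this event, $\Omega_n-\Phi\operatorname{Var}(\theta^{(1)})\Phi^\tau$ is positive semidefinite. Add independent normal noise with this covariance to $\Phi(\theta^{(1)}-\theta^{(0)})$. The result has conditional law (5.9), and the construction does not use $g$. $\square$

**Proof of Corollary 1.** The middle implications follow from $\pi_n\le\pi_n^0$.

Compose a nearly optimal white noise procedure with the map in Theorem 2(i), and evaluate it along a nearly least favourable sequence of panel laws. Contiguity, applied to the failure events, shows that $\varpi_n(1-\varepsilon)\to1$ implies $\pi_n\to1$. Applied to the success events, it shows that $\pi_n\to0$ implies $\varpi_n(1-\varepsilon)\to0$.

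The other two implications follow in the same way from Theorem 2(ii). Here we use that a lower bound on the success probability under each law in a mixture also holds under the mixture. $\square$

**Proof of Theorem 3.** (i) By (2.4) and (5.4), for any $h\to0$ and large $n$,

$$\sup_{[z_0,z_1]}|\hat g_h-g|\le\mathcal T(\tilde\theta-\theta)+(1-\gamma)Lh^s+n^{-1/2}. \tag{5.10}$$

Take $h=h_n$ and a small $\eta>0$. Under $\mathbb W_{0,1-\eta}$, the process $\int K_h(y-z)\,d\mathbb Y(y)$ on $[z_0,z_1]$ has variance at most

$$\{1+o(1)\}\frac{\|K\|_2^2}{(1-\eta)nh\,\mathcal I_*}.$$

Since $K$ is Lipschitz, its expected supremum over an interval of length $h$ is $O\{(nh)^{-1/2}\}$. Gaussian concentration and a union bound over $O(1/h)$ intervals bound its sup-norm by

$$\{1+o_p(1)\}\left\{\frac{2\log(1/h)\,\|K\|_2^2}{(1-\eta)nh\,\mathcal I_*}\right\}^{1/2}=\frac{1+o_p(1)}{\sqrt{1-\eta}}\,\gamma w_n.$$

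This process is the sum of $\int K_h(y-z)\phi(y)^\tau\xi\,dy$, where $\xi$ is the statistic (5.7), and an independent centered Gaussian process. By Anderson's inequality the same bound holds for $\mathcal T(\xi)$. Here $\xi\sim N(0,\Lambda/n)$, with $\eta$ in place of $\varepsilon$ in $\Lambda$.

By contiguity, the bound persists when $\Lambda$ is replaced by (5.8). That matrix dominates $\Sigma_\theta$. A second use of Anderson's inequality, with $\eta$ arbitrarily small, gives

$$\mathcal T(\xi')\le\{1+o_p(1)\}\gamma w_n\qquad\text{for }\xi'\sim N(0,\Sigma_\theta/n). \tag{5.11}$$

Theorem 1 and (5.10) now prove (i).

(ii) The center of a successful band is within $(1-\varepsilon)w_n$ of $g$. By Corollary 1, it suffices to show that the best worst-case probability of this accuracy tends to zero under $\mathbb W_{g,1+\eta}$, for some $\eta>0$. We use the argument of Korostelev (1993).

Let $h'=(1-\varepsilon/2)^{1/s}h_n$. Choose a fixed subinterval of $[z_0,z_1]$ on which $\mathcal I\le(1+\eta)\mathcal I_*$. In its interior place at least $c/h_n$ points $y_j$, spaced a large constant multiple of $h_n$ apart. For all choices of signs, the functions

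$$g=\sum_j\pm L(h')^s\,\omega\{(\cdot-y_j)/h'\}$$

belong to $\mathcal H$, and the summands have disjoint supports in that subinterval. Accuracy $(1-\varepsilon)w_n$ determines every sign.

Give the signs independent uniform priors. They are observed in independent normal experiments. For small $\eta$, each squared signal-to-noise ratio is at most

$$(1+\eta)^2n\mathcal I_*L^2(h')^{2s+1}\|\omega\|_2^2\le2(1-c_1)\log(1/h_n)$$

for some $c_1>0$. The Bayes rule therefore errs on each sign independently, with probability at least $h_n^{1-c_1/2}$. It recovers all signs with probability at most $(1-h_n^{1-c_1/2})^{c/h_n}\to0$. $\square$

**Proof of Theorem 4.** With probability tending to one, $\hat S\hat G=I$, and the conditional law of $\sqrt n(\tilde\vartheta^*-\hat\vartheta)$ is exactly $N(0,\hat\Sigma)$. Both $\hat\Sigma$ and $\Sigma$ dominate $\kappa^{-2}I$. The first claim follows from (5.3), Lemma 3 and Theorem 1.

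Consequently, for each small $\eta>0$, with probability tending to one $\hat c_\alpha$ is at least the $(1-\alpha-\eta)$-quantile of $\mathcal T(\tilde\theta-\theta)$. Coverage follows from (5.10). Under the conditions of Theorem 3, (5.11) gives $\hat c_\alpha\le\{1+o_p(1)\}\gamma w_n$, which proves the bound on the width. $\square$

**Proof of Theorem 5.** All distances are in $L_2(\mu)$. We first construct a test between $g',g''\in\mathcal G$ at distance $d>0$. Apply Lemma 6 to $(g''-g')/d$, and consider the variables

$$Y_{i1}-g'(Z_{i1}),\qquad \chi(Z_{i1})\{Y_{i1}-Y_{i2}-g'(Z_{i1})+g'(Z_{i2})\}.$$

Their variances are at most $C$. Since $EU_{i1}=0$ and $E(U_{i1}-U_{i2}\mid Z_{i1})=0$, their means are the functionals of Lemma 6 evaluated at $g-g'$. These functionals have norm at most $C$ on $L_2(\mu)$. Hence there is $c_1>0$ with two properties:

- If $\|g-g'\|\le c_1d$, all means are less than $c_0d/4$ in absolute value.
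- If $\|g-g''\|\le c_1d$, some mean exceeds $3c_0d/4$ in absolute value.

Estimate each mean by the median of averages over blocks of size $\lceil C/d^2\rceil$. By the Chebyshev and Hoeffding inequalities, all errors are at most $c_0d/4$, except with probability $Ce^{-c_2nd^2}$. Declare $g'$ the winner if all estimates are at most $c_0d/2$ in absolute value, and $g''$ otherwise. A candidate within $c_1d$ of $g$ then loses with probability at most $Ce^{-c_2nd^2}$.

Next, consider a $3\rho$-separated subset of $\mathcal G$ inside a ball of radius $R$. The assumed regression estimator identifies its elements with probability at least $1/2$. Their Kullback–Leibler divergences from the center are at most $n_0R^2/2$. By Fano's inequality, the subset has at most $4e^{n_0R^2}$ elements. In particular, a maximal $3\rho$-separated set $\mathcal N\subset\mathcal G$ is finite.

Run one test for each unordered pair in $\mathcal N$. Score each candidate by its largest distance to an opponent that beats it, with score zero if there is none. Let $\hat g$ have the least score.

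Take $g_0\in\mathcal N$ within $3\rho$ of $g$, and a constant $C_1\ge\max(3/c_1,\sqrt{2/c_2})$. Suppose that $n\ge\max(1,8/c_2)\,n_0$, so that also $n\rho^2\ge1$. Summing over dyadic shells around $g_0$, the probability that its score exceeds $C_1\rho$ is at most

$$C\sum_{j\ge0}\exp\{-(c_2n-4n_0)\,4^jC_1^2\rho^2\}\le Ce^{-n\rho^2}.$$

Outside this event, both $g_0$ and $\hat g$ have score at most $C_1\rho$. If they differ, one beats the other, so $\|\hat g-g_0\|\le C_1\rho$. Hence $\|\hat g-g\|\le(C_1+3)\rho$. $\square$
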